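# From Transformer Encoders to Regular Languages: The Limits of Uniform Expressiveness under Static Hard Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

El Harzli et al. (2025) describe Transformer encoders by fibred modal formulas that depend on the input length, and ask for a uniform description. Their encoders have rational weights, piecewise linear activations and *static* hard attention, which ranks tokens independently of the query. We study how far uniform expressiveness can go in this model. A regular language with a neutral letter is recognized by such an encoder exactly when a single formula of an interval logic defines it, or equivalently when its syntactic monoid lies in $\mathbf{DO}\cap\overline{\mathbf{Ab}}$. This holds with any number of layers, arbitrary real positional encodings and exact arithmetic. Under the same conditions, no encoder detects two consecutive $a$'s. If skip connections are added and positional encodings are limited to $O(\log n)$ bits, the logic characterizes the recognizable languages among all regular languages. In that setting, allow a separate encoder with $O(\log n)$-bit weights for each length $n$. Then every other regular language needs $\Omega(\sqrt{n/\log n})$ neurons for infinitely many $n$, and $O(\sqrt n)$ neurons always suffice.

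## 1 Introduction

A logical description of a neural network is most useful when one formula serves for inputs of every size. El Harzli et al. (2025) use fibring to describe Graph Neural Networks (GNNs), Graph Attention Networks (GATs) and Transformer encoders in a common language, with a formula for each input graph. They define an encoder as a hard-attention GAT on a complete graph with positional encodings, and they leave its uniform expressiveness open. As the known lower bound on that expressiveness, they point to the temporal logic LTL(C,+) of Barceló et al. (2024).

Existing results on such questions are of three kinds. *Absolute characterizations* include the Presburger logics for GNNs of Benedikt et al. (2024) and the semialgebraic description of encoders without positional encodings of Sälzer et al. (2025). *Relative characterizations* determine which properties from a background logic a network can express (Ahvonen et al., 2025; Schönherr & Lutz, 2025). On words, monadic second-order logic as background gives the regular languages. *Lower bounds* in the presence of arbitrary positional encodings usually assume limited precision (Sanford et al., 2024) or attention to a single position (Hao et al., 2022). Kozachinskiy et al. (2025) allow unlimited precision and softmax attention, for one layer.

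In this paper, we give relative characterizations and lower bounds for the encoders of El Harzli et al. Their attention is static in the sense of Brody et al. (2022), so the tokens communicate through one shared vector per layer. That vector can carry the whole input in its digits, and counting communicated bits therefore proves nothing. We nevertheless obtain the following.

1. Among regular languages with a neutral letter, the encoders recognize exactly those definable in an interval logic, a decidable condition. With skip connections and $O(\log n)$-bit positional encodings, this holds without a neutral letter (Theorem 4.6).
2. No encoder recognizes $\{a,b\}^*aa\{a,b\}^*$, whatever its depth and positional encoding. This language is defined by the temporal formula $\mathsf F(a\wedge\mathsf Xa)$. Hence the LTL(C,+) bound, which was proved for dot-product attention, fails for these encoders.
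3. Let the encoder depend on $n$, with $O(\log n)$-bit weights. With $O(\log n)$-bit positional encodings, every regular language outside the logic has size complexity $\sqrt n$ up to a factor $\sqrt{\log n}$, the lower bound holding for infinitely many $n$. With a neutral letter, $\Omega((n/\log n)^{1/3})$ neurons are needed even for arbitrary real encodings (Theorem 5.1).

The closest earlier work is that of Tesson & Thérien (2005a; 2005b). They showed that $\mathbf{DO}\cap\overline{\mathbf{Ab}}$ separates logarithmic from linear communication complexity when words may be padded with a neutral letter, and they described this variety logically. Koucký et al. (2005) met the same boundary for circuits with linearly many wires. Our algebraic arguments adapt those of Tesson and Thérien to the stable semigroups of Barrington et al. (1992). The main new ingredients are a decomposition of deep encoders that does not depend on the precision of their inputs (Lemma 4.4), and constructions that work without skip connections.

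Section 2 fixes the model and Section 3 defines the logic. Section 4 proves the correspondence, Section 5 applies it to non-uniform size, and Section 6 lists what remains open.

## 2 Preliminaries

We fix a finite alphabet $\Sigma$ and ignore the empty word. Asymptotic constants may depend on $\Sigma$ and on the language under consideration.

**Encoders.** On input $w\in\Sigma^n$, position $t\in[n]$ starts with $\mathbf x^0_t=\mathit{vec}(w_t)+\mathit{pos}(t,n)$, where $\mathit{vec}$ takes values in $\{0,1\}^{d_0}$. Layer $\ell\in[L]$ has rational weights $\mathbf A^\ell,\mathbf B^\ell,\mathbf b^\ell,\mathbf a_1^\ell,\mathbf a_2^\ell$ and computes $\mathbf x_u^\ell=\sigma(\mathbf h_u^\ell)$ of dimension $d_\ell$, where
$$\mathbf h_u^\ell=\alpha_{uu}\mathbf B^\ell\mathbf x_u^{\ell-1}+\sum_{t\ne u}\alpha_{ut}\mathbf A^\ell\mathbf x_t^{\ell-1}+\mathbf b^\ell .$$
Here $\sigma(z)=\min(1,\max(0,z))$, and $(\alpha_{ut})_t$ is the uniform distribution on the positions $t$ that maximize $\mathbf a_1^\ell\cdot\mathbf A^\ell\mathbf x_t^{\ell-1}+\mathbf a_2^\ell\cdot\mathbf B^\ell\mathbf x_u^{\ell-1}$. We require $d_L=1$, and $w$ is accepted if $\mathbf x_1^L>0$. This is the model of El Harzli et al. (2025, Section 5), and we call it *plain*. Its attention is *uniform* if all $\mathbf a_1^\ell$ vanish.

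An *extended* encoder also adds a skip term $\mathbf C^\ell\mathbf x_u^{\ell-1}$ to $\mathbf h_u^\ell$, and each neuron may use $\sigma$, ReLU or the identity. It can thus run feed-forward sublayers, and several heads in succession. The *size* of an encoder is $S=d_0+\dots+d_L$.

The set $I_\ell$ of maximizing positions does not depend on $u$. Put
$$k_\ell=|I_\ell|,\qquad \mathbf g^\ell=\frac1{k_\ell}\sum_{t\in I_\ell}\mathbf A^\ell\mathbf x_t^{\ell-1}.$$
Then $u\in I_\ell$ iff $\mathbf a_1^\ell\cdot(\mathbf A^\ell\mathbf x_u^{\ell-1}-\mathbf g^\ell)=0$, and
$$\mathbf h_u^\ell=\mathbf g^\ell+\mathbf b^\ell+\mathbf C^\ell\mathbf x_u^{\ell-1}+\frac{[u\in I_\ell]}{k_\ell}(\mathbf B^\ell-\mathbf A^\ell)\mathbf x_u^{\ell-1}.\tag{1}$$

A set of rationals has *precision* $\beta$, or *has $\beta$ bits*, if it can be written over a common denominator using only integers of absolute value at most $2^\beta$. We apply this to the set of all weights, and to the set of entries of $\mathit{pos}(\cdot,n)$ for each $n$. Arithmetic inside an encoder is always exact.

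**Semigroups.** Let $K$ be regular, with syntactic morphism $\eta:\Sigma^*\to M$. Choose $\omega\ge1$ such that $m^\omega$ is idempotent for all $m\in M$, and $p\ge1$ such that $\eta(\Sigma^p)=\eta(\Sigma^{2p})$. The set $T=\eta(\Sigma^p)$ is the *stable semigroup* of $K$. It equals $\eta(\Sigma^{jp})$ for every $j\geq1$. A letter is *neutral* if its image is $1$, and if there is one then $T=M$.

We call $K$ *tame* if $T\in\mathbf{DO}\cap\overline{\mathbf{Ab}}$. This means that every subgroup of $T$ is abelian and that
$$(st)^\omega(ts)^\omega(st)^\omega=(st)^\omega\qquad\text{for all }s,t\in T.\tag{2}$$
Tameness is decidable from an automaton for $K$. We will use that in a finite monoid a product is a unit only if each factor is.

## 3 An Interval Logic

The following logic adds modular counting to the chop operators of Lodaya et al. (2008).

**Definition 3.1.** Fix a period $p$. The *label* of position $t$ is $(w_t,t\bmod p)$, and its second component is the *phase*. *Interval formulas* are given by
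$$\varphi::=\top\mid \#_c\equiv r\ (\mathrm{mod}\ q)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf F_c\,\varphi\mid\varphi\,\mathsf L_c\,\varphi,$$
where $c$ is a label. They are evaluated on possibly empty intervals of positions. The term $\#_c$ counts the occurrences of $c$ in the interval. The formula $\varphi\,\mathsf F_c\,\psi$ holds if $c$ occurs, the part before its first occurrence satisfies $\varphi$, and the part after it satisfies $\psi$. The operator $\mathsf L_c$ uses the last occurrence. A formula defines the set of words whose full interval satisfies it.

For example, PARITY and $(ab)^*$ are definable.

**Proposition 3.2.** *Every tame language is defined by an interval formula.*

*Proof idea.* Cut off, from each end of an interval, many shortest pieces that contain all of its labels. Apart from one letter, each piece uses fewer labels, so induction determines its image. Tameness makes the remaining middle part matter only through its label counts modulo $\omega$. The full proof is in Appendix A.

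## 4 Exact correspondence between encoders and interval formulas

**From formulas to encoders.** A *program* keeps a vector $\mathbf z_t$ of nonnegative registers at each position. Initially $\mathbf z_t$ consists of the one-hot code of $w_t$ and of positional registers with values in $[0,n]$. There are two kinds of step:

- A *sum step* replaces $\mathbf z_t$ by $\mathrm{ReLU}(\mathbf F\mathbf z_t+\mathbf G\sum_s\mathbf z_s)$, for rational matrices $\mathbf F,\mathbf G$.
- A *max step* appends to every $\mathbf z_t$ the maximum of one register over all positions.

The last step leaves one register, and the program accepts if it is positive at position 1.

**Lemma 4.1.** *A program with $R$ steps is simulated by an extended encoder with $R+1$ layers and the same widths and positional data. The weights of a layer depend only on the step it simulates. If there are no max steps, the encoder is plain and has uniform attention.*

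*Proof.* We maintain $\mathbf x_t=\lambda\mathbf z_t$ with all entries in $[0,1]$, for some $\lambda>0$ common to all positions. All biases are zero. A uniform plain layer computes
$$\mathbf h_u=\tfrac1n\Big((\mathbf B-\mathbf A)\mathbf x_u+\mathbf A\sum_t\mathbf x_t\Big).$$
The first layer takes $\mathbf A=0$ and $\mathbf B=\mathbf I$, which gives $\lambda=1/n$.

For a sum step, let the positive integer $\Lambda$ bound the row sums of $|\mathbf F|+|\mathbf G|$. Take $\mathbf A=\mathbf G/\Lambda$ and $\mathbf B=(\mathbf F+\mathbf G)/\Lambda$. The entries of $\mathbf h_u$ are at most 1, so $\sigma$ acts as ReLU, and the invariant holds with $\lambda/(\Lambda n)$.

For a max step, let $\mathbf A=\mathbf B$ copy the chosen register to the new coordinate, let $\mathbf a_1$ select that coordinate, and let $\mathbf C$ copy the old registers. ∎

Sum steps compute $\min(y,z)=y-\mathrm{ReLU}(y-z)$. Given a register with constant value $\varepsilon>0$, an *$\varepsilon$-flag* is a register with values in $\{0,\varepsilon\}$, read as false and true. If a linear expression $z$ takes values in $\varepsilon\mathbb Z$, then $\min(\mathrm{ReLU}(z),\varepsilon)$ is the $\varepsilon$-flag of $z>0$. This provides comparisons and Boolean operations. Taking the minimum with a constant $\varepsilon'\le\varepsilon$ turns an $\varepsilon$-flag into an $\varepsilon'$-flag. Taking the minimum of a value in $[0,\varepsilon]$ with an $\varepsilon$-flag masks that value.

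**Proposition 4.2.** *The language of an interval formula is recognized by a plain encoder with uniform attention and a rational positional encoding. It is also recognized by an extended encoder whose positional encoding has precision $O(\log n)$.*

*Proof.* Let $J$ be the nesting depth of the chop operators, and put $\varepsilon_j=2^{-nj}$. The positional registers are the 1-flags for the residues of $t$ modulo $p$ and modulo each $q$ in the formula, together with
$$\varepsilon_j,\qquad\varepsilon_jt,\qquad\varepsilon_j2^{-t},\qquad\varepsilon_j2^{t-n-1}\qquad(0\le j\le J).$$
A subformula below $j$ chops receives its interval as an $\varepsilon_j$-flag. It returns its truth value as an $\varepsilon_J$-flag that is equal at all positions. Boolean connectives are immediate. For the other cases, let $\mu_t$ be the $\varepsilon_j$-flag saying that $t$ is in the interval and has label $c$.

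For a counting atom, compute $Y=\sum_t\mu_t=\varepsilon_j\#_c$. Each position tests whether $Y=\varepsilon_jt$ and $t\equiv r\pmod q$. At most one succeeds, and a sum broadcasts the result. The case $Y=0$ is tested directly. (Matching a count against positions is a familiar device; see Chiang & Cholak, 2022.)

For $\varphi\,\mathsf F_c\,\psi$, compute $Z=\sum_t\min(\mu_t,\varepsilon_j2^{-t})$. The label occurs iff $Z>0$. If its first occurrence is $t^*$, then $\varepsilon_j2^{-t^*}\le Z<2\varepsilon_j2^{-t^*}$. Hence
$$t<t^*\iff\varepsilon_j2^{-t}>Z,\qquad t>t^*\iff2\varepsilon_j2^{-t}\le Z.$$
These quantities lie in $\varepsilon_{j+1}\mathbb Z$, so we obtain $\varepsilon_{j+1}$-flags for the two subintervals. Evaluate $\varphi$ and $\psi$ on them, and conjoin the results with $Z>0$. The operator $\mathsf L_c$ is symmetric. Lemma 4.1 gives the plain encoder.

For the second claim, put $\varepsilon_j=n^{-j}$ and replace the two exponential registers by $v_t=\varepsilon_j(n+1-t)/n$ and $\varepsilon_jt/n$. A max step gives $Z=\max_t\min(\mu_t,v_t)$, which is $v_{t^*}$ if $c$ occurs and 0 otherwise. Comparing $v_t$ with $Z$ gives the subintervals, and the rest is unchanged. ∎

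**Hard instances.** A family of words $w(x,y)$ of equal length, indexed by $x,y\in\{0,1\}^r$, is *split* if each position depends only on $x$ or only on $y$. Write
$$H_\zeta=\begin{pmatrix}1&1\\1&\zeta\end{pmatrix}.$$

**Lemma 4.3.** *Let $K$ be regular and not tame. There are a constant $\lambda$, an invertible $2\times2$ matrix $H$, and a map $\kappa:M\to\mathbb C$ with $|\kappa|\le1$, such that for every $r\geq1$ some split family of length $\lambda r$ satisfies*
$$\big(\kappa(\eta(w(x,y)))\big)_{x,y}=H^{\otimes r}.$$
*If $K$ has a neutral letter, we can take $H=H_\zeta$, where $\zeta$ is 0 or a root of unity other than 1.*

*Proof.* We give one block of elements of $T$ for each pair $(x_i,y_i)$, and spell each element by a word of length $p$. Where $\kappa$ is not specified it is 0.

*Case 1: $T$ has a nonabelian subgroup.* Choose $g,h$ in it such that $\gamma=ghg^{-1}h^{-1}$ has order $q>1$. Use the block $g^{x_i}h^{y_i}g^{-x_i}h^{-y_i}$. The whole word has image $\gamma^{\langle x,y\rangle}$. Put $\kappa(\gamma^j)=\zeta^j$ for a primitive $q$-th root of unity $\zeta$.

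*Case 2: all subgroups are abelian, and (2) fails for $s,t$.* Put
$$e=(st)^\omega,\qquad f=(ts)^\omega,\qquad u=es,\qquad v=t(st)^{2\omega-1}.$$
Then $uv=e$, $vu=f$, $eu=u$ and $ve=v$. So $ue$ and $ev$ belong to the finite monoid $eTe$, and $(ev)(ue)=efe\ne e$. One-sided inverses in a finite monoid are two-sided, so $\gamma:=(ue)(ev)\ne e$.

If $K$ has a neutral letter, then $1\in T$. Use the block $e\,u^{x_i}e^{y_i}v^{x_i}e$, reading zeroth powers as 1. Its image is $\gamma$ if $x_i=y_i=1$, and $e$ otherwise. If $\gamma$ is a unit of $eTe$, define $\kappa$ as in Case 1. If it is not, put $\kappa(e)=1$ and $\kappa(\gamma^j)=0$ for $j\ge1$, which gives $H_0$.

Without a neutral letter, use a block of two factors. The first is $e$ or $u$ according as $x_i$ is 0 or 1, and the second is $e$ or $v$ according as $y_i$ is 0 or 1. The four images are $e,ev,ue,e$. Let $\kappa$ be a character of the abelian group of units of $eTe$, chosen with $\kappa(\gamma)\ne1$ if $\gamma$ is a unit. Extended by 0, it is multiplicative on $eTe$. We obtain
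$$H=\begin{pmatrix}1&\kappa(ev)\\\kappa(ue)&1\end{pmatrix},\qquad\det H=1-\kappa(\gamma)\ne0.\qquad∎$$

**Encoders at unlimited precision.** Let $\chi(w)\in\{0,1\}^{[n]\times\Sigma}$ be the one-hot code of $w$.

**Lemma 4.4.** *Consider an extended encoder of size $S$ and depth $L$, with weights of precision $\beta$ and any real positional encoding. The set $\Sigma^n$ has a partition into*
$$2^{O(S^2L(\beta+\log(nS)))}$$
*classes, on each of which the encoder's answer is constant. Each class is defined by linear equations and at most $S+1$ strict linear inequalities in $\chi(w)$.*

*Proof idea.* Treat the pooled vectors as free variables, and cut their space into simplices on which every possible token behaves affinely. On one simplex, the true pooled vectors solve a triangular linear system. Only its right-hand side involves the positional encoding, so we can afford to enumerate its matrix. The count of affine pieces follows the usual layerwise method (Bartlett et al., 2019).

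*Proof.* Let $D=d_1+\dots+d_L$. Take any $\mathbf k\in[n]^L$ and $\mathbf g=(\mathbf g^1,\dots,\mathbf g^L)\in\mathbb R^D$. For each $\tau=(t,a)\in[n]\times\Sigma$ we define virtual states $\mathbf y^\ell_\tau(\mathbf g)$. Start from $\mathbf y_\tau^0=\mathit{vec}(a)+\mathit{pos}(t,n)$ and put
$$s^\ell_\tau(\mathbf g)=\mathbf a_1^\ell\cdot\big(\mathbf A^\ell\mathbf y_\tau^{\ell-1}(\mathbf g)-\mathbf g^\ell\big).$$
Obtain $\mathbf y_\tau^\ell$ from $\mathbf y_\tau^{\ell-1}$ by (1) and the activations, with $[s_\tau^\ell=0]$ in place of $[u\in I_\ell]$. By induction on $\ell$, the pair $(\mathbf k,\mathbf g)$ is the one that the encoder computes on $w$ iff, for every $\ell$:

- **(E1)** $s^\ell_{t,w_t}(\mathbf g)\le0$ for all $t$, with equality for exactly $k_\ell$ positions.
- **(E2)** $\mathbf g^\ell=\frac1{k_\ell}\sum_t[s^\ell_{t,w_t}(\mathbf g)=0]\,\mathbf A^\ell\mathbf y^{\ell-1}_{t,w_t}(\mathbf g)$.

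*Simplices.* Fix $\mathbf k$, and fix a bounded open box containing the true $\mathbf g$ of every word of length $n$. The *pattern* of $\mathbf g$ lists the signs of all $s_\tau^\ell$, and the signs of $h$ and $h-1$ for every virtual pre-activation $h$. It has $m\le3|\Sigma|nS$ entries.

Reveal the pattern in $2L$ stages, taking in each layer first the $s_\tau^\ell$ and then the pre-activations. Given the earlier stages, the functions in the next stage are affine. At most $(2m+1)^D$ sign vectors arise from $m$ affine functions on $\mathbb R^D$, so there are at most $(2m+1)^{2LD}$ patterns.

The points of the box with a given pattern form the relative interior of a polytope with at most $m+2D$ defining constraints. This polytope has at most $F=(2m+4D+1)^D$ faces. Barycentric subdivision partitions its relative interior into at most $F^{D+1}$ relatively open simplices, one for each chain of faces ending in the polytope. Since $L\le D\le S$, the box is partitioned into $2^{O(S^2\log(nS))}$ relatively open simplices, each with a constant pattern.

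*Linear systems.* Fix such a simplex $\Delta$, and replace every activation by the affine piece that its pattern prescribes. Then $\mathbf y_\tau^{\ell-1}$ becomes an affine function of $\mathbf g^1,\dots,\mathbf g^{\ell-1}$. For $\mathbf g\in\Delta$, condition (E2) reads
$$\mathbf g=\mathbf J(w)\,\mathbf g+\mathbf c(w).$$
Both $\mathbf J(w)$ and $\mathbf c(w)$ are sums of one term per position, hence linear in $\chi(w)$. The matrix $\mathbf J(w)$ is strictly lower triangular.

Given the pattern, $\mathbf J(w)$ is built from the weights and $\mathbf k$ alone. Let $q\le2^\beta$ be the common denominator of the weights. By induction using (1), the coefficients of $\mathbf g$ in $\mathbf y^\ell_\tau$ are multiples of $1/(q^\ell k_1\cdots k_\ell)$ and have absolute value at most $(4S2^\beta)^\ell$. So the entries of $\mathbf J(w)$ are multiples of $1/(q^Lk_1\cdots k_L)$ and have absolute value at most $n(4S2^\beta)^L$. Thus $\mathbf J(w)$ takes $2^{O(S^2L(\beta+\log(nS)))}$ values.

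*Classes.* Classify a word by its true $\mathbf k$, the simplex $\Delta$ containing its true $\mathbf g$, the resulting matrix $\mathbf J$, and its first letter $a$. The number of classes is as claimed, and $\mathbf k$, $\Delta$ and $a$ determine the answer. A word belongs to the class $(\mathbf k,\Delta,\mathbf J,a)$ iff
$$w_1=a,\qquad\text{(E1) holds for the pattern of }\Delta,\qquad\mathbf J(w)=\mathbf J,\qquad(\mathbf I-\mathbf J)^{-1}\mathbf c(w)\in\Delta.$$
The first three conditions are linear equations in $\chi(w)$; for (E1), count the positions with each sign. The last consists of linear equations and at most $D+1$ strict inequalities. ∎

**Proposition 4.5.** *There are constants $c_0,c_1>0$, depending on the regular language $K$, such that the following hold for all large $n$. Encoders here are extended, with size at most $S$, depth at most $L$ and weights of precision $\beta$.*

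1. *Suppose $K$ is not tame. If each length in $[n-c_0,n]$ has an encoder that is correct for $K$ on that length and has a positional encoding of precision $\pi$, then*
$$S\big(\pi+L(\beta+\log(nS))\big)\ge c_1n.$$
2. *Suppose $K$ is not tame and has a neutral letter, or $K=\{a,b\}^*aa\{a,b\}^*$. If an encoder with any real positional encoding is correct for $K$ on length $n$, then*
$$S^2L(\beta+\log(nS))\ge c_1n.$$

*Proof.* By the definition of $M$, there are finitely many contexts $(u_i,v_i)$, $i\in[\nu]$, such that the answers to "$u_iwv_i\in K$" determine $\eta(w)$. Take the family of Lemma 4.3, with the largest $r$ for which all words $u_iw(x,y)v_i$ have length at most $n$. Then $r=\Theta(n)$, and these lengths are $n-O(1)$.

*Part 1.* Alice knows $x$, Bob knows $y$, and they simulate the $\nu$ encoders, each keeping the states of their own positions. In layer $\ell$, each finds the highest-scoring positions among their own. Each sends the number of these and the sum of $\mathbf A^\ell\mathbf x_t^{\ell-1}$ over them. Both can then compute $k_\ell$ and $\mathbf g^\ell$ and apply (1). The owner of position 1 announces the answer.

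Let $q_0$ and $q$ be the denominators of the positional encoding and of the weights. Entries of $\mathbf x^\ell_t$ are multiples of $1/(q_0q^\ell k_1\cdots k_\ell)$, of absolute value at most $2^{\pi+1}(5S2^\beta)^\ell$. The players therefore exchange $O(S(\pi+L(\beta+\log(nS))))$ bits in total. The transcripts partition $H^{\otimes r}$ into constant rectangles. Since this matrix has rank $2^r$, at least $r$ bits are needed.

*Part 2.* We use the trace norm $\|\cdot\|_*$, the sum of the singular values. Call a matrix of the form $[f(x)=f'(y)]$ an *equality matrix*. We need two standard facts (see Hambardzumyan et al., 2023, for this method).

First, entrywise multiplication by an equality matrix does not increase the trace norm. To see this, give each value an independent random sign, multiply row $x$ by the sign of $f(x)$ and column $y$ by the sign of $f'(y)$, and take the expectation.

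Second, for real-valued $f,f'$ on $\{0,1\}^r$, the matrix $[f(x)>f'(y)]$ is a sum of $r+1$ equality matrices. To see this, replace the values by their $(r+1)$-bit ranks and split according to the first differing bit.

Now pad the words $u_iw(x,y)v_i$ to length $n$ with the neutral letter. On a split family, any linear function of $\chi$ is a function of $x$ plus a function of $y$. So a linear equation gives an equality matrix, and a strict inequality gives a sum of $r+1$ of them.

Apply Lemma 4.4 in each of the $\nu$ contexts, and intersect the resulting partitions of the pairs $(x,y)$. If $N$ is the bound in that lemma, there are at most $N^\nu$ parts, and $H_\zeta^{\otimes r}$ is constant on each. The all-ones matrix has trace norm $2^r$. Hence the indicator matrix of each part has trace norm at most $(r+1)^{\nu(S+1)}2^r$, and
$$\|H_\zeta\|_*^{\,r}=\|H_\zeta^{\otimes r}\|_*\le N^\nu(r+1)^{\nu(S+1)}2^r.$$
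On the other hand, $\|H_\zeta\|_*^2=3+|\zeta|^2+2|1-\zeta|>4$. Taking logarithms gives $r=O(\log N+S\log n)$, as required.

For $\{a,b\}^*aa\{a,b\}^*$, use the blocks $x_iy_ib$, spelling 1 as $a$ and 0 as $b$, and pad with $b$. The indicator matrix of rejection is $H_0^{\otimes r}$, and the same calculation applies with $\nu=1$. ∎

**Theorem 4.6.** *For a regular language $K$, the following are equivalent:*

- *(a) $K$ is tame.*
- *(b) An interval formula defines $K$.*
- *(c) An extended encoder with a positional encoding of precision $O(\log n)$ recognizes $K$.*

*If $K$ has a neutral letter, they are also equivalent to each of the following:*

- *(d) A plain encoder with uniform attention and a rational positional encoding recognizes $K$.*
- *(e) An extended encoder with an arbitrary real positional encoding recognizes $K$.*

*Moreover, no encoder as in (e) recognizes $\{a,b\}^*aa\{a,b\}^*$.*

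*Proof.* Proposition 3.2 gives (a)⇒(b), and Proposition 4.2 gives (b)⇒(c) and (b)⇒(d). Clearly (d)⇒(e). For a single encoder, $S$, $L$ and $\beta$ are constants, so the left-hand sides in Proposition 4.5 are $O(\log n)$. Part 1 therefore gives (c)⇒(a). Part 2 gives (e)⇒(a) and the last claim. ∎

For example, $(ab)^*$ is recognizable, while $c^*(ac^*bc^*)^*$, its version with a neutral letter, violates (2) and is not. A single plain encoder solves the word problem of a finite group, with all group elements as letters, exactly when the group is abelian.

## 5 Application to non-uniform expressiveness of Transformer encoders

When no single encoder recognizes a language, we can ask how fast a family of encoders, one for each length, has to grow.

**Theorem 5.1.** *Let $K$ be regular.*

1. *$K$ is recognized by a family of plain encoders with uniform attention, constant width and $O(\sqrt n)$ layers. Their weights come from a fixed finite set, and their positional encodings take integer values in $[0,n]$.*

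*Now suppose that $K$ is not tame. Consider any family of extended encoders for $K$, with sizes $S_n$, depths $L_n$ and weights of precision $O(\log n)$.*

2. *If the positional encodings have precision $O(\sqrt n)$, then $S_n=\Omega(\sqrt{n/\log n})$ for infinitely many $n$.*
3. *If $K$ has a neutral letter or is $\{a,b\}^*aa\{a,b\}^*$, then $S_n^2L_n=\Omega(n/\log n)$ for arbitrary real positional encodings. In particular, $S_n=\Omega((n/\log n)^{1/3})$.*

*Proof idea.* For the construction, pack each block of $\sqrt n$ letters into one number and hand it to its own token. All these tokens then unpack their blocks at the same time. The digit code is that of Siegelmann & Sontag (1995), and a similar square-root balance appears in the memorization networks of Vardi et al. (2022).

*Proof.* Parts 2 and 3 follow from Proposition 4.5, since depth is at most size and we may assume that the size is at most $n$.

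For Part 1, let $k=\lceil\sqrt n\rceil$ and write $t=(i(t)-1)k+j(t)$ with $i(t),j(t)\in[k]$. The positional registers are $1$, $t$, $i(t)$ and $j(t)$. The program has four loops, each with a counter register $c$ running from 1 to $k$. Comparisons with $c$ yield 1-flags, which can mask any value in $[0,1]$.

Put $m=2|\Sigma|+2$, and code the letters by the digits $d(a)\in\{2,4,\dots,m-2\}$. The digit 0 stands for the identity of $M$.

- *Scale.* Start with $y_t=d(w_t)/m$. In round $c$, divide $y_t$ by $m$ if $j(t)>c$. At the end, $y_t=d(w_t)m^{-j(t)}$.
- *Pack.* In round $c$, sum $y_t$ over the positions with $i(t)=c$. The sum is less than 1, and its base-$m$ digits spell block $c$. Position $c$ stores it in a register $Y$, which is initially 0 everywhere.
- *Unpack.* Every position keeps an element of $M$ in one-hot form, initially 1. In each round, $mY$ is the leading digit $d$ plus a remainder in $[0,1)$. Since $d$ is even, $\min(\mathrm{ReLU}(mY-2e+1),1)$ is the flag of $d\ge2e$, for each integer $e$. Use these flags to multiply the stored element by the image of the coded letter, and replace $Y$ by $mY-d$. At the end, position $c$ holds the image of block $c$.
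- *Combine.* In round $c$, broadcast the element held at position $c$ by a masked sum, and multiply it into a running product.

The final product is $\eta(w)$, which decides membership. Each round takes constantly many sum steps, whose matrices do not depend on $c$ or $n$. Lemma 4.1 completes the proof. ∎

*Remark.* The neutral letter cannot be dropped from Theorem 4.6(d),(e). A word of even length belongs to $(aa+bb)^*$ iff
$$\sum_t(-1)^t\,2^{-\lceil t/2\rceil}\,[w_t=a]=0.$$
Two masked sums and a comparison at scale $2^{-n}$ test this, and the positional encoding can supply the parity of $n$. So a plain encoder recognizes the language. It is not tame: otherwise Theorem 4.6(c) and the protocol in Proposition 4.5 would decide equality of the odd and even positions with $O(\log n)$ bits.

## 6 Discussion, Conclusion and Future Work

On regular languages with a neutral letter, the encoders of El Harzli et al. (2025) have a uniform logic, and we have identified it. It does not contain linear temporal logic. Further layers, static heads, skip connections and real positional encodings do not enlarge it. A uniform fibred logic intended to contain LTL(C,+) must therefore start from a different encoder, such as one with dot-product attention.

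Our characterizations do not cover non-regular languages, GATs on general graphs, or softmax attention. Two questions about the present model also remain. The first is which regular languages without a neutral letter are recognizable with unrestricted positional encodings; the remark above shows that this class is strictly larger than the tame one. The second is whether unrestricted encodings can reduce the size of non-uniform encoders for non-tame languages with a neutral letter. There our bounds leave an exponent between $1/3$ and $1/2$.

## A Proof of Proposition 3.2

Let $K$ be tame, and use the period $p$ of Section 2. For $p=1$ the argument is essentially that of Tesson & Thérien (2005a). The additional work is Lemma A.2, which handles phases in the spirit of locality theorems such as that of Almeida (1996).

Say that $x\in T$ *divides* $y\in T$ if $y\in T^1xT^1$, where $T^1=T\cup\{1\}$. Let $J$ be the set of elements that divide, and are divided by, an idempotent $e$. We use three standard facts about finite semigroups (Pin, 1986):

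- Any two idempotents of $J$ can be written as $st$ and $ts$ with $s,t\in T$.
- Each $a\in J$ satisfies $a=af=ga$ for some idempotents $f\in J\cap Ta$ and $g\in J\cap aT$.
- $J\cap eTe$ is the group of units of $eTe$.

**Lemma A.1.** *If $x,y\in T$ divide the idempotent $e\in T$, then $exe$ is a unit of $eTe$ and $exye=exeye$.*

*Proof.* By the first fact and (2), $fgf=f$ for all idempotents $f,g\in J$. So $fg$ is an idempotent of $J$. For idempotents $f,g,h\in J$ it follows that $fgh=fg(hfh)=(f(gh)f)h=fh$.

Given $a,a'\in J$, choose idempotents $f\in Ta$ and $g\in a'T$ of $J$ with $a=af$ and $a'=ga'$. Then $aa'$ divides $fg$, so $aa'\in J$. Also $aea'=a(feg)a'=a(fg)a'=aa'$.

Write $e=uxv$ with $u=eu$ and $v=ve$. Then $xvu$ is an idempotent of $J$. Hence $exvu\in J$, and therefore $ex\in J$. Symmetrically, $ye\in J$. Apply the preceding paragraph to the pairs $(ex,e)$ and $(ex,ye)$. ∎

A *path* is a word of labels whose phases increase by one at each step. A *loop* is a path whose length is a positive multiple of $p$. In equations, paths stand for their images in $M$.

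**Lemma A.2.** *Let $z$ be a loop with idempotent image $e$ and set of labels $C$. For every loop $u$ over $C$ that starts in the same phase as $z$, the element $\rho(u)=eue$ is a unit of $eTe$. It depends only on the numbers of occurrences of the labels in $u$, modulo $\omega$.*

*Proof.* A *block* is a loop of length $p$ that starts in this phase. It is *good* if its image divides $e$. By Lemma A.1, this is equivalent to its $\rho$-value being a unit. The consecutive blocks of $z$ are good.

*Exchange.* Let $u=u_1u_2$ and $v=v_1v_2$ be good blocks with $|u_1|=|v_1|$. We claim that $u_1v_2$ and $v_1u_2$ are good, and that
$$\rho(u_1v_2)\,\rho(v_1u_2)=\rho(u)\,\rho(v).\tag{3}$$
Let $\bar u=\rho(u)^{-1}$, so that $\bar uue=eu\bar u=e$. Put
$$f=u_2\bar uu_1,\qquad x=u_2ev_1,\qquad y=v_2eu_1.$$
These are images of words whose lengths are positive multiples of $p$, so they lie in $T$. Direct multiplication gives
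$$f^2=f,\qquad fx=x,\qquad yf=y,\qquad f=xy\cdot u_2\bar u\rho(v)^{-1}\bar uu_1.$$
The last factor also lies in $T$, so $x$ and $y$ divide $f$. Lemma A.1 gives $xy=xfy$, that is,
$$u_2\,\rho(v)\,u_1=u_2\,\rho(v_1u_2)\,\bar u\,\rho(u_1v_2)\,u_1.$$
Multiplying by $\bar uu_1$ on the left and by $u_2\bar u$ on the right yields $\rho(v)=\rho(v_1u_2)\,\bar u\,\rho(u_1v_2)$. All factors must be units, and units commute. This proves the claim.

*Additivity.* Each label of $C$ occurs in a good block. Extending a prefix one label at a time by exchange shows that every block over $C$ is good.

Fix one such block $o$. For a block $u$ over $C$, let $o_j$ be $o$ with its $j$-th label replaced by that of $u$. Let $u^{(j)}$ consist of the first $j$ labels of $u$ followed by the remaining labels of $o$. By (3),
$$\rho(u^{(j)})\rho(o)=\rho(u^{(j-1)})\rho(o_j),\qquad\text{so}\qquad\rho(u)=\rho(o)\prod_{j=1}^p\rho(o_j)\rho(o)^{-1}.$$
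Absorbing the initial $\rho(o)$ into the first factor, we obtain units $\phi(c)$, $c\in C$, such that $\rho(u)$ is the product of $\phi(c)$ over the labels of $u$.

By Lemma A.1 and induction, $\rho$ is multiplicative on concatenations of good blocks. So the same product formula holds for all the loops in the statement. Finally, the units commute and have order dividing $\omega$. ∎

Call a path *full* if its set of labels is exactly $C$, and let $R=p|M|$.

**Lemma A.3.** *Let $C\neq\emptyset$, and let $P$ and $Q$ each be a concatenation of $R$ full paths. Let $PXQ$ and $PX'Q$ be paths over $C$ in which $X$ and $X'$ have the same label counts modulo $\omega$. Then these paths have the same image.*

*Proof.* Among the $R+1$ prefixes of $P$ that consist of whole pieces, two have the same image and the same length modulo $p$. So $P=P'zP''$ for a full loop $z$ with $\eta(P'z)=\eta(P')$. With $e=\eta(z^\omega)$, this gives $P=P'eP''$ in $M$. Symmetrically, $Q=Q''fQ'$ in $M$, where $f=\eta(\tilde z^{\omega})$ for a full loop $\tilde z$ occurring in $Q$ between $Q''$ and $Q'$.

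It suffices to show that $eYf=eY'f$, where $Y=P''XQ''$ and $Y'=P''X'Q''$. Factor $\tilde z^{\omega}=ss'$ so that $s'$ starts in the same phase as $z$. Lemma A.2, applied to $z^\omega$ and the loops $Y\tilde z^\omega s$ and $Y'\tilde z^\omega s$, gives
$$eYfse=eY'fse.$$
Applied to $\tilde z^\omega$ and the loop $sz^\omega s'$, it shows that $fses'f$ is a unit of $fTf$. Multiplying the displayed equation on the right by $s'f(fses'f)^{-1}$ gives $eYf=eY'f$. ∎

*Proof of Proposition 3.2.* By induction on $|C|$, we construct formulas $\varphi_{C,m}$ which, on intervals with labels in $C$, say that the image is $m$. If $C=\emptyset$, the interval is empty and its image is 1.

Otherwise, remove the shortest full prefix $R$ times. Then remove the shortest full suffix of what remains $R$ times. Stop early if the remainder lacks a label of $C$.

A removed prefix has the form $uc$, where $c$ does not occur in $u$. The formula
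$$\Big(\varphi_{C\setminus\{c\},m}\wedge\bigwedge_{c'\in C\setminus\{c\}}(\top\,\mathsf F_{c'}\,\top)\Big)\ \mathsf F_c\ \psi$$
says that the shortest full prefix is $uc$ with $\eta(u)=m$, and that the remainder satisfies $\psi$. Suffixes are treated with $\mathsf L_c$. Nesting these formulas, we can specify the cut label and the image of every removed piece.

If the process stops early, the remainder satisfies $\neg(\top\,\mathsf F_c\,\top)$ for some $c\in C$. Its image is specified by a formula $\varphi_{C\setminus\{c\},m}$, and so the image of the whole interval is determined.

If the process finishes, the interval is $PXQ$, and counting atoms specify the label counts of $X$ modulo $\omega$. These data again determine the image. Indeed, suppose $\tilde P\tilde X\tilde Q$ has the same data. The cut labels fix the phases at both ends of the middle part, so $P\tilde XQ$ is a path. Then
$$\eta(\tilde P\tilde X\tilde Q)=\eta(P\tilde XQ)=\eta(PXQ)$$
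by Lemma A.3.

There are finitely many possible data. Let $\varphi_{C,m}$ be the disjunction of the descriptions of those that yield $m$. Taking $C$ to be the set of all labels, the formula $\bigvee_{m\in\eta(K)}\varphi_{C,m}$ defines $K$. ∎
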